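# A Short Proof of Consistency for Varying-Coefficient Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cardot and Sarda (2008) studied the pointwise consistency, in prediction error, of a principal components estimator and a penalized splines estimator in the varying-coefficient functional linear model. We obtain both results from one elementary inequality. The setting is theirs: bounded variables, Hölder conditional moments, an injective conditional covariance operator, and regularization that vanishes slowly enough. Neither separated eigenvalues nor a smooth coefficient is needed, and both estimators converge almost surely. Two points in their printed conditions have to be corrected, as we show by counterexamples.

**Short title:** Consistency in Varying-Coefficient Functional Regression

**Keywords:** Conditional Covariance Operator, Principal Components Regression, Penalized Splines, Galerkin Method, Ill-Posed Problem.

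## 1 Introduction

In functional linear regression, a real response is predicted by the inner product of a random curve with an unknown coefficient. Cardot and Sarda (2008) let this coefficient depend on a real covariate; see Wu, Fan and Müller (2010) for later developments. Their model is

$$Y=a(Z)+\int_0^1\alpha_Z(t)X(t)\,dt+\varepsilon,\qquad \mathbb E(\varepsilon|Z)=0,\quad \mathbb E(X\varepsilon|Z)=0, \tag{1}$$

where $X$ takes values in $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Fix a point $z$. Let $\eta_z$ and $\mu_z$ be the means of $X$ and $Y$ given $Z=z$, and put

$$\Gamma_z=\mathbb E\big((X-\eta_z)\otimes(X-\eta_z)\,|\,Z=z\big),\qquad \Delta_z=\mathbb E\big((X-\eta_z)(Y-\mu_z)\,|\,Z=z\big),$$

where $x\otimes y=\langle x,\cdot\rangle y$. Model (1) gives

$$\Gamma_z\alpha_z=\Delta_z. \tag{2}$$

Like Cardot and Sarda, we assume throughout that $\Gamma_z$ is injective and that (2) has a solution $\alpha_z\in H$ (their Condition 1). The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma_z$ are then positive and tend to zero. Errors are measured in the prediction norm, $\|v\|_z^2=\langle\Gamma_zv,v\rangle$.

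Their Theorem 2.1 asserts that two estimators of $\alpha_z$ are consistent in this norm. Its proof, the only one we know, treats them separately and imports results from six earlier works. One half perturbs individual eigenfunctions. The other uses spectral bounds for B-spline matrices, an auxiliary population spline and an expansion of the score. We observe instead that both estimators minimize a quadratic criterion over a finite-dimensional space. Testing the normal equation against one vector then gives an inequality that covers both.

This step is the classical argument behind the lemmas of Céa and Strang for Galerkin methods (see Ciarlet, 1978). Other ingredients have precedents in the model without covariate. Hörmann and Kidziński (2015) prove prediction consistency of principal components regression without eigenvalue gaps. Wahl (2018) compares that estimator with the projection of the coefficient on the empirical eigenspace, as we do. Crambes, Kneip and Sarda (2009) bound the error of smoothing splines first in the empirical seminorm and then in the prediction norm. Our contribution is one short argument for both kernel-weighted estimators. Apart from textbook facts, it quotes only Hoeffding's inequality in Hilbert space.

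Section 2 recalls the estimators and states the theorem. Section 3 compares its conditions with the original ones, and section 4 concludes. The Appendix contains the proof, followed by the two counterexamples.

## 2 Estimation of the functional coefficient

### 2.1 Conditional principal components regression

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)$. For a kernel $K$ and a bandwidth $h$, write $w_i(h)=K((Z_i-z)/h)/\sum_jK((Z_j-z)/h)$. With four bandwidths $h_x,h_y,h_1,h_2$, set

$$\widehat\eta_z=\sum_iw_i(h_x)X_i,\qquad \widehat\mu_z=\sum_iw_i(h_y)Y_i,$$

$$\widehat\Gamma_z=\sum_iw_i(h_1)(X_i-\widehat\eta_z)\otimes(X_i-\widehat\eta_z),\qquad \widehat\Delta_z=\sum_iw_i(h_2)(X_i-\widehat\eta_z)(Y_i-\widehat\mu_z).$$

Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $\widehat\Gamma_z$, with any choice of orthonormal eigenfunctions $\widehat v_j$. When $\widehat\lambda_{K_n}>0$, the first estimator is

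$$\widehat\alpha_{z,PCR}=\sum_{j\le K_n}\widehat\lambda_j^{-1}\langle\widehat\Delta_z,\widehat v_j\rangle\,\widehat v_j .$$

It minimizes

$$Q(v)=\langle\widehat\Gamma_zv,v\rangle-2\langle\widehat\Delta_z,v\rangle$$

over the span of $\widehat v_1,\dots,\widehat v_{K_n}$.

### 2.2 Penalized local splines

Fix integers $1\le m\le q$. Let $S_{k,q}$ be the space of $C^{q-1}$ functions that are polynomials of degree at most $q$ on each of $k$ equal subintervals of $[0,1]$. Take $h_1=h_2=h$ and $\ell>0$. The second estimator, $\widehat\alpha_{z,PS}$, minimizes over $S_{k,q}$ the criterion

$$\sum_iw_i(h)\big(Y_i-\widehat\mu_z-\langle v,X_i-\widehat\eta_z\rangle\big)^2+\ell\|v^{(m)}\|^2 .$$

Up to an additive constant, this is $Q(v)+\ell\|v^{(m)}\|^2$.

### 2.3 Consistency properties

The assumptions are listed in the Appendix. In brief, $X$ and $Y$ are bounded, and $Z$ has a positive density at $z$. The conditional means of $X$, $Y$, $X\otimes X$ and $XY$ are Hölder at $z$, with exponents $\tau_x,\tau_y,\tau_1,\tau_2$. Put

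$$\tau_1^*=\min(\tau_1,\tau_x),\qquad \tau_2^*=\min(\tau_2,\tau_x,\tau_y),\qquad \omega(h,\tau)=h^\tau+\Big(\frac{\log n}{nh}\Big)^{1/2},$$

$$\delta_1=\omega(h_1,\tau_1^*)+\omega(h_x,\tau_x),\qquad \delta_2=\omega(h_2,\tau_2^*)+\omega(h_x,\tau_x)+\omega(h_y,\tau_y),$$

$$A_n=\min_{s\in S_{k,q}}\big(\|s-\alpha_z\|^2+\ell\|s^{(m)}\|^2\big).$$

**Theorem 2.1** *Suppose that $\Gamma_z$ is injective, that $\alpha_z\in H$ solves (2), and that (H.0)–(H.4) hold.*

*(i) If $K_n\to\infty$, $\delta_1=o(\lambda_{K_n})$ and $\delta_2^2=o(\lambda_{K_n})$, then almost surely $\widehat\alpha_{z,PCR}$ is defined for large $n$ and*

$$\|\widehat\alpha_{z,PCR}-\alpha_z\|_z^2=O\Big(\lambda_{K_n}+\frac{\delta_2^2}{\lambda_{K_n}}\Big)\longrightarrow0. \tag{3}$$

*(ii) If $k\to\infty$ and $\ell\to0$, then $A_n\to0$. Almost surely, $\widehat\alpha_{z,PS}$ exists and is unique for large $n$, and*

$$\|\widehat\alpha_{z,PS}-\alpha_z\|_z^2=O\Big(\Big(1+\frac{\delta_1}{\ell}\Big)\Big(A_n+\frac{\delta_1^2+\delta_2^2}{\ell}\Big)\Big). \tag{4}$$

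*In particular, if also $\delta_1=O(\ell)$ and $\delta_2^2=o(\ell)$, then $\|\widehat\alpha_{z,PS}-\alpha_z\|_z\to0$ almost surely.*

## 3 Some comments on the conditions

Theorem 2.1 contains the theorem of Cardot and Sarda once two corrections are made to the conditions printed in the version we consulted. One concerns the Hölder exponents, and the other is a reversed inequality for $\ell$.

### 3.1 The Hölder exponents

They state the rates (6) below with $\tau_1,\tau_2$ in place of $\tau_1^*,\tau_2^*$. There is no difference when $\tau_1\le\tau_x$ and $\tau_2\le\min(\tau_x,\tau_y)$, for instance when the four exponents are equal. In general, however, smoothing a centered product also smooths the means of its factors, with bandwidth $h_1$ or $h_2$. Example 1 shows that their theorem can fail if this is ignored.

Our proof uses $\delta_1$ and $\delta_2$ only through (6). Theorem 2.1 therefore also holds with unstarred exponents whenever the rates they state are correct.

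### 3.2 The tuning parameters

For principal components, they require $K_n\to\infty$,

$$h_1^{\tau_1}+h_x^{\tau_x}+\frac{\log n}{n\min(h_1,h_x)}=o(\lambda_{K_n}^2),\qquad h_2^{\tau_2}+h_y^{\tau_y}+\frac{\log n}{n\min(h_2,h_y)}=o(\lambda_{K_n}), \tag{5}$$

and three further conditions on the spacings of the eigenvalues. With starred exponents, (5) alone implies the hypotheses of (i). So does (5) as printed, provided $\tau_j^*\ge\tau_j/2$ for $j=1,2$. This covers all exponents in $[1/2,1]$.

For splines, their final bound vanishes only if $k\to\infty$, $\ell\to0$ and $k(\delta_1^2+\delta_2^2)/\ell\to0$. They also impose a condition printed as $\ell=o(\delta_1)$. Its purpose is to make a perturbation of order $\delta_1/k$ negligible against eigenvalues of order at least $\ell/k$, so it should read $\delta_1=o(\ell)$. Example 2 shows that the printed version is insufficient. The corrected conditions imply those of (ii). We need neither their smoothness assumption on $\alpha_z$ nor an upper bound on $k$, and we obtain almost sure convergence instead of convergence in probability.

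## 4 Concluding remarks

After (6), the proof is deterministic. It applies to any nonnegative compact estimator of $\Gamma_z$, and any estimator of $\Delta_z$, for which error bounds are available. We make no claim that the rates (3) and (4) are optimal.

## Appendix: proofs

### Assumptions and preliminary results

**(H.0)** The kernel $K$ is nonnegative, bounded and compactly supported, with positive integral. Each bandwidth satisfies $h\to0$ and $nh/\log n\to\infty$.

**(H.1)** $\|X\|\le C_1$ a.s.

**(H.2)** $|Y|\le C_2$ a.s.

**(H.3)** $Z$ has a density $f$ that is positive and continuous at $z$.

**(H.4)** The maps $u\mapsto\eta_u$, $\mu_u$, $r_1(u)=\mathbb E(X\otimes X|Z=u)$ and $r_2(u)=\mathbb E(XY|Z=u)$ are Hölder at $z$, with respective exponents $\tau_x,\tau_y,\tau_1,\tau_2>0$.

Here $\phi$ is Hölder at $z$ with exponent $\tau$ if $\|\phi(u)-\phi(z)\|=O(|u-z|^\tau)$ as $u\to z$. Operators carry the Hilbert–Schmidt norm, which dominates the operator norm.

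We use two standard tail bounds.

- *Chernoff.* A sum $W$ of independent $[0,1]$-valued variables satisfies $\mathbb P(W\le\mathbb EW/2)\le\exp(-\mathbb EW/8)$.
- *Hoeffding in Hilbert space* (Pinelis, 1994, Theorem 3.5). Independent centered elements $\zeta_i$ of a separable Hilbert space with $\|\zeta_i\|\le b_i$ satisfy $\mathbb P(\|\sum\zeta_i\|\ge t)\le2\exp(-t^2/(2\sum b_i^2))$.

The first lemma gives rates of the type obtained by Cardot (2007).

**Lemma A.1** *Under (H.0)–(H.4), almost surely,*

$$\|\widehat\Gamma_z-\Gamma_z\|=O(\delta_1),\qquad\|\widehat\Delta_z-\Delta_z\|=O(\delta_2). \tag{6}$$

*Proof.* Let $U$ be a function of $(X,Y)$ with values in a separable Hilbert space. Suppose that $\|U\|\le M$ and that $\phi(u)=\mathbb E(U|Z=u)$ is Hölder at $z$ with exponent $\tau$. We first show that

$$\Big\|\sum_iw_i(h)U_i-\phi(z)\Big\|=O(\omega(h,\tau))\quad a.s. \tag{7}$$

Rescale $K$ so that $K\le1$, and let $W=\sum_iK((Z_i-z)/h)$. For some $c>0$ and large $n$,

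$$\mathbb EW=nh\int K(u)f(z+hu)\,du\ge2cnh .$$

Hence $\mathbb P(W<cnh)\le\exp(-cnh/4)$, which is summable. When $W\ge cnh$, we have $\sum w_i^2\le\max w_i\le1/(cnh)$. On this event, Hoeffding's inequality given $Z_1,\dots,Z_n$, with $b_i=2Mw_i$, shows that

$$\Big\|\sum_iw_i(U_i-\phi(Z_i))\Big\|\le4M\Big(\frac{\log n}{cnh}\Big)^{1/2}$$

with conditional probability at least $1-2n^{-2}$. Also $\|\sum w_i\phi(Z_i)-\phi(z)\|=O(h^\tau)$, since only points with $|Z_i-z|=O(h)$ have positive weight. The Borel–Cantelli lemma gives (7).

Apply (7) to $X$, $Y$, $(X-\eta_z)\otimes(X-\eta_z)$ and $(X-\eta_z)(Y-\mu_z)$. The last two have conditional means

$$r_1(u)-\eta_u\otimes\eta_z-\eta_z\otimes\eta_u+\eta_z\otimes\eta_z,\qquad r_2(u)-\mu_z\eta_u-\mu_u\eta_z+\mu_z\eta_z,$$

which are Hölder at $z$ with exponents $\tau_1^*$ and $\tau_2^*$. By boundedness, centering at $\widehat\eta_z,\widehat\mu_z$ instead changes their weighted averages by $O(\|\widehat\eta_z-\eta_z\|)$ and $O(\|\widehat\eta_z-\eta_z\|+|\widehat\mu_z-\mu_z|)$ respectively. This proves (6). ∎

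From now on we fix a sample path on which (6) holds. Write

$$\|v\|_n^2=\langle\widehat\Gamma_zv,v\rangle,\qquad e=\|\widehat\Gamma_z-\Gamma_z\|,\qquad d=\|\widehat\Delta_z-\widehat\Gamma_z\alpha_z\|.$$

Then $e=O(\delta_1)$, and (2) gives $d\le\|\widehat\Delta_z-\Delta_z\|+e\|\alpha_z\|=O(\delta_1+\delta_2)$. Both $\|v\|_z$ and $\|v\|_n$ are at most $2C_1\|v\|$, and

$$\|v\|_z^2\le\|v\|_n^2+e\|v\|^2. \tag{8}$$

**Lemma A.2** *Let $V\subset H$ be a finite-dimensional subspace and let $D:V\to H$ be linear. Suppose that, for some $\rho>0$,*

$$N(v)^2:=\|v\|_n^2+\|Dv\|^2\ge\rho\|v\|^2\qquad(v\in V).$$

*Then $Q(v)+\|Dv\|^2$ has a unique minimizer $\widehat\alpha$ on $V$, and for every $\beta\in V$,*

$$\|\widehat\alpha-\alpha_z\|_z\le\|\beta-\alpha_z\|_z+\Big(1+\frac e\rho\Big)^{1/2}\Big(\frac d{\sqrt\rho}+\|\beta-\alpha_z\|_n+\|D\beta\|\Big). \tag{9}$$

*Proof.* The quadratic part of the criterion is positive definite, so there is a unique minimizer. It satisfies $\langle\widehat\Gamma_z\widehat\alpha,v\rangle+\langle D\widehat\alpha,Dv\rangle=\langle\widehat\Delta_z,v\rangle$ for all $v\in V$. Take $v=\widehat\alpha-\beta$. By the Cauchy–Schwarz inequality,

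$$\begin{aligned}N(v)^2&=\langle\widehat\Delta_z-\widehat\Gamma_z\alpha_z,v\rangle+\langle\widehat\Gamma_z(\alpha_z-\beta),v\rangle-\langle D\beta,Dv\rangle\\&\le\Big(\frac d{\sqrt\rho}+\|\beta-\alpha_z\|_n+\|D\beta\|\Big)N(v).\end{aligned}$$

By (8), $\|v\|_z^2\le(1+e/\rho)N(v)^2$. The triangle inequality gives (9). ∎

### Asymptotic behavior of the principal components estimator

The min–max principle gives $|\widehat\lambda_{K_n}-\lambda_{K_n}|\le e=o(\lambda_{K_n})$. Thus $\widehat\lambda_{K_n}\sim\lambda_{K_n}$, and the estimator is defined for large $n$.

Apply Lemma A.2 with $V=\mathrm{span}(\widehat v_1,\dots,\widehat v_{K_n})$, $D=0$ and $\rho=\widehat\lambda_{K_n}$. Let $\beta$ be the orthogonal projection of $\alpha_z$ on $V$. Since $\beta-\alpha_z$ is orthogonal to $V$ and has norm at most $\|\alpha_z\|$,

$$\|\beta-\alpha_z\|_n^2\le\rho\|\alpha_z\|^2,\qquad\|\beta-\alpha_z\|_z^2\le(\rho+e)\|\alpha_z\|^2 .$$

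So (9) bounds the squared error by $O(\lambda_{K_n}+d^2/\lambda_{K_n})$. As $\delta_1=o(\lambda_{K_n})$, this is (3). ∎

### Asymptotic behavior of the penalized splines estimator

We take $V=S_{k,q}$ and $Dv=\sqrt\ell\,v^{(m)}$, and first find $\rho$. The lower bound below plays the part of the eigenvalue bound in Lemma 6.2 of Cardot, Ferraty and Sarda (2003).

Since $\Gamma_z$ is injective, $\|\cdot\|_z$ is a norm on the finite-dimensional space of polynomials of degree less than $m$. By (8) and $e\to0$, there is a constant $C$ such that $\|P\|\le C\|P\|_n$ on this space for all large $n$.

Write $v\in V$ as $P+R$, where $P$ is its Taylor polynomial of degree $m-1$ at $0$. Then $R$ is an $m$-fold integral of $v^{(m)}$, so $\|R\|\le\|v^{(m)}\|$. Therefore

$$\|v\|\le C\|P\|_n+\|R\|\le C\|v\|_n+(2CC_1+1)\|v^{(m)}\|. \tag{10}$$

For $\ell\le1$, it follows that $\|v\|_n^2+\ell\|v^{(m)}\|^2\ge c\ell\|v\|^2$, with $c>0$ independent of $k$ and $n$. Lemma A.2, with $\rho=c\ell$ and $\beta$ the spline attaining $A_n$, now gives existence, uniqueness and (4).

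It remains to show that $A_n\to0$. Fix a polynomial $g$. Replace $g^{(q)}$ on each knot interval by its value at the left endpoint, and integrate $q$ times with the initial values of $g$. This gives $s_k\in S_{k,q}$ with $s_k^{(j)}\to g^{(j)}$ uniformly for every $j\le q$. Since $\ell\to0$, we get $\limsup A_n\le\|g-\alpha_z\|^2$. Polynomials are dense in $H$, so $A_n\to0$. The proof of Theorem 2.1 is complete. ∎

### Counterexamples to the printed conditions

These examples justify section 3 and are not used in the proof above. Let $z=0$, let $Z$ be uniform on $[-1,1]$, let $K=\mathbf 1_{[-1,1]}$, and take $h_x=h_y=n^{-1/2}$. Given an orthonormal basis $(v_j)$ and independent symmetric signs $\xi_j$, independent of $Z$, put

$$X=\eta+\sum_jl_j(Z)^{1/2}\xi_jv_j,\qquad Y=\mu(Z)+\sum_jg_j(Z)\,l_j(Z)^{-1/2}\xi_j,$$

where $l_j>0$ and $g_j(0)=0$. Then $\Gamma_u=\sum l_j(u)v_j\otimes v_j$ and $\Delta_u=\sum g_j(u)v_j$. Model (1) holds with $\varepsilon=0$ and $\alpha_u=\sum(g_j/l_j)(u)v_j$, so $\alpha_0=0$.

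If $h_1$ is held fixed as $n\to\infty$, the law of large numbers and (7) show that $\widehat\Gamma_0$ converges to the average of $\Gamma_u$ over $[-h_1,h_1]$. The same holds for $\widehat\Delta_0$, with $\Delta_u$ and $h_2$.

**Example 1 (exponents).** Take the trigonometric basis and

$$\eta=\sum_j8^{-j}v_j,\quad\mu(u)=|u|^{1/4},\quad l_j(u)=2^{-30j}+4^{-j}|u|^{1/2},\quad g_j(u)=-8^{-j}|u|^{1/4}.$$

The variables are bounded, since $|g_j|l_j^{-1/2}\le4^{-j}$. Every $\alpha_u$ lies in $H$, since $|g_j/l_j|\le2^{-j}|u|^{-1/4}$ for $u\neq0$. Moreover $r_2\equiv0$, so (H.4) holds with $\tau_x=\tau_2=1$, $\tau_1=1/2$ and $\tau_y=1/4$.

Take dimension $J$, $h_1=n^{-1/2}$ and $h_2=\lambda_J^{3/2}$, where $\lambda_J=2^{-30J}$. For fixed $J$, we have $\widehat\Gamma_0\to\Gamma_0$ and $\widehat\Delta_0\to-\frac45h_2^{1/4}\eta$. The squared error thus converges to

$$\frac{16}{25}\,h_2^{1/2}\sum_{j\le J}\frac{64^{-j}}{\lambda_j}\ \ge\ \frac{16}{25}\,2^{3J/2}.$$

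Now let $J=K_n\to\infty$ slowly enough. We have $h_2^{\tau_2}/\lambda_J=\lambda_J^{1/2}\to0$. Every other ratio in (5) and in the spacing conditions tends to zero for fixed $J$, hence also along $K_n$. So the printed conditions hold, while the error tends to infinity in probability.

**Example 2 (penalty).** Take $\eta=0$, $\mu=0$, $m=2$ and $q=4$. Obtain $(v_j)$ by orthonormalizing successive bases of the nested spaces $S_{2^i,4}$, and put $c_j=2^{-j}\|v_j\|_\infty^{-2}$. For a rapidly decreasing sequence with $t_1\le1/2$ and $t_{j+1}\le t_j^4$, set

$$l_j(u)=t_j^{7/4}+c_j(t_j^{11/8}-|u|)_+,\qquad g_j(u)=c_j\big(\min(|u|-t_j/2,\ t_j-|u|)\big)_+ .$$

The $g_j$ have disjoint supports and $g_jl_j^{-1/2}\le1$. Hence the variables are bounded and every $\alpha_u$ lies in $H$. All exponents in (H.4) equal 1.

At stage $j$, take $h=t=t_j$ and $\ell=t^{7/4}$, and let $k$ be a power of two of order $t^{-7/32}$. We choose $t_j$ small enough that $v_j\in S_{k,4}$. Let bars denote averages over $[-t,t]$. Then

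$$\bar l_j\le2\ell,\qquad\bar g_j=c_jt/16,\qquad\|\bar\Delta-\bar g_jv_j\|\le t^4 .$$

As $n\to\infty$, the estimator converges to the minimizer of the criterion built from $\bar\Gamma$ and $\bar\Delta$. For large $j$, inequality (10) holds with $\bar\Gamma$ in place of $\widehat\Gamma_z$. Replacing $\bar\Delta$ by $\bar g_jv_j$ therefore moves this minimizer by only $O(t^4/\ell)$.

Call the resulting minimizer $\beta$, and let $\bar N(v)^2=\langle\bar\Gamma v,v\rangle+\ell\|v''\|^2$. Testing the normal equation against $\beta$ and $v_j$ gives $\bar N(\beta)^2=\bar g_j\langle\beta,v_j\rangle$ and $\bar g_j\le\bar N(\beta)\bar N(v_j)$. Hence $\langle\beta,v_j\rangle\ge\bar g_j/\bar N(v_j)^2$, and

$$\|\beta\|_z^2\ge l_j(0)\langle\beta,v_j\rangle^2\ge\frac{c_j^3\,t_j^{-1/8}}{256\,(2+\|v_j''\|^2)^2}.$$

This tends to infinity if $t_j$ decreases fast enough.

Now let $j=j_n\to\infty$ slowly enough, so that $\delta_1$ and $\delta_2$ are of order $t$. Then $\ell=o(\delta_1)$ and $k(\delta_1^2+\delta_2^2)/\ell\to0$. The remaining printed conditions are that $\alpha_0$ has smoothness $p\le q$, that $k^{-2p}=O(\ell)$, and that $\ell k^{2(m-p)}\to0$. They hold with $p=4$. Yet the error tends to infinity in probability.

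## Bibliography

Cardot, H. (2007). Conditional functional principal components analysis. *Scand. J. Statist.*, **34**, 317-335.

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. *Statistica Sinica*, **13**, 571-591.

Cardot, H. and Sarda, P. (2008). Varying-coefficient functional linear regression models. *Comm. Statist. Theory Methods*, **37**, 3186-3203.

Ciarlet, P.G. (1978). *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.*, **37**, 35-72.

Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Statist.*, **42**, 43-62.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679-1706.

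Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

Wu, Y., Fan, J. and Müller, H.G. (2010). Varying-coefficient functional linear regression. *Bernoulli*, **16**, 730-758.
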